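# Efficient Fixed Width Confidence Intervals with Guaranteed Coverage for Zeros and Extrema of Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent pairs $(X_i,Y_i)$ are observed sequentially, and an interval of length $2d$ is wanted for the point of $[0,1]$ at which the regression function changes sign or is minimal. We assume a known bound on a conditional moment of order larger than two, and either a single sign change or unimodality, with or without a known local smoothness bound. We construct randomized stopping rules whose error probability is at most $\alpha$ for every $d$ and every design distribution. For fixed $\alpha<1/2$ and $d\to0$, we determine the least expected sample size compatible with this guarantee at each regular law. Regularity requires, in particular, a positive design density and a nondegenerate zero or minimum. The constant is the value of a Gaussian stopping problem. For regular laws whose local parameters lie in a given compact range, one rule comes within any prescribed factor $1+\eta$ of all these minima. It stores a number of quantities that does not depend on $d$.

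*AMS 2020 Subject classifications:* Primary 62L12; Secondary 62G15, 62L15, 62L20.

*Keywords and Phrases:* Passive stochastic approximation, fixed width confidence intervals, asymptotic efficiency, optimal stopping, zeros and extrema.

## 1. Introduction

Suppose that independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ arrive one at a time, and that the observer cannot choose the $X_i$. We wish to locate a point $\theta\in[0,1]$ at which $m(x)=E(Y\mid X=x)$ changes sign ($\nu=0$) or has its minimum ($\nu=1$). Sampling is to continue until an interval $[Z-d,Z+d]$ can be reported with confidence $1-\alpha$.

Härdle and Nixdorf (1986, Theorem 3) obtained such intervals for the zero by stopping a recursive kernel estimator. With $f$ the density of $X$, they assume that $mf$ is twice continuously differentiable and that $(mf)'(\theta)>1/4$. Their sample size is of order $d^{-5/2}$ at best, and their coverage tends to $1-\alpha$ at each fixed law. They treat extrema similarly. Their results give no guarantee for a given $d$, and do not say how many observations are necessary.

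We settle both points in two models, each with a known conditional moment bound. In the first, $m$ is only assumed to change sign once, or to be unimodal. In the second, a local Taylor bound of order $\beta>\nu+1$ with known constant $L$ is added. Call a procedure *honest* if its error probability is at most $\alpha$ throughout the model. For fixed $\alpha<1/2$, and at every law $P$ that is regular in the sense of Section 2, we prove

$$
\inf_{\text{honest procedures}}E_PN\ \sim\ c(\alpha)\,\frac{\sigma^2(\theta)}{f(\theta)\,\kappa^2d^2h^{2\nu+1}},\qquad d\to0. \tag{1}
$$

Here $\sigma^2(x)$ is the conditional variance and $\kappa$ is the slope or curvature of $m$ at $\theta$. The bandwidth is $h=d$ in the first model and $h=(\kappa d/L)^{1/(\beta-\nu)}$ in the second. The constant $c(\alpha)$ does not depend on $P$.

The infimum in (1) includes procedures that are designed for the particular law $P$ and keep all the data. Neither advantage helps to first order. For each $\eta>0$ and each compact range of the local parameters, a single procedure based on a fixed number of running sums attains (1) within the factor $1+\eta$. This is an efficiency statement in the spirit of Chow and Robbins (1965), with all honest sequential procedures as competitors.

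The reason is that at a regular law the local form of $m$ can be guessed with far fewer observations than are needed to certify the position of $\theta$. Our procedure makes such a guess, converts the residuals into nearly Gaussian data, and applies a nearly optimal Gaussian stopping rule. The main difficulty is to show that the rule remains valid when the guess is wrong, the design is arbitrary, and only a bounded window is inspected.

The closest later work concerns point estimation. Tsybakov (1990) and Nazin, Polyak and Tsybakov (1992) gave recursive estimators with minimax rates; see also Akhavan, Gogolashvili and Tsybakov (2022). The powers of $d$ in (1) correspond to those rates. For fixed sample size, Donoho (1994) and Armstrong and Kolesár (2018) studied optimal honest intervals for linear functionals. Cai, Low and Xia (2013) and Cai, Chen and Zhu (2023) obtained intervals under shape restrictions that are optimal at each function up to constant factors. Our law-by-law benchmark is a sequential version of theirs.

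Exact law-by-law constants for sequential problems are known in the different limit $\alpha\to0$; see Chernoff (1959), Garivier and Kaufmann (2016), and, in nonparametric settings, Cho, Dwivedi and Kallus (2026) and Zhao (2026). When the design can be chosen, Combes and Proutiere (2014) and Yu, Banerjee and Ritov (2025) shrink intervals by sequential tests. Lemma 1 adapts their idea. Our lower bound follows the limit experiment method of Le Cam (1979); see also Adusumilli (2023). The passage from local averages to white noise is familiar from Brown and Low (1996). We know of no earlier proof of (1), or of its simultaneous attainment, at a fixed confidence level.

Section 2 states the results and proves explicit bounds for $c(\alpha)$. Section 3 evaluates them and returns to the twice differentiable case. The remaining proofs are in Section 4.

## 2. Results

Fix $\alpha\in(0,1/2)$ and $\nu\in\{0,1\}$. A real function $F$ on an interval *has shape $0$ at $t$* if $(x-t)F(x)\ge0$ for all $x$. It *has shape $1$ at $t$* if it is nonincreasing for $x\le t$ and nondecreasing for $x\ge t$. Downward crossings and maxima are handled by changing the sign of $Y$.

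The following conditions concern a law $P$, a point $\theta\in[0,1]$, and suitable versions of the conditional moments. They are imposed on $[0,1]$ only. For known $q>2$ and $B$, the moment condition is

**(A1)** $E(|Y|^q\mid X=x)\le B$.

The point $\theta$ is tied to $P$ by

**(A2)** $m$ has shape $\nu$ at $\theta$.

For known $\beta>\nu+1$ and $L>0$, smoothness is expressed by

**(A3)** There is a polynomial $p$ of degree at most $\beta$ with $p^{(\nu)}(\theta)=0$ such that $|m(x)-p(x)|\le L|x-\theta|^\beta$ for $|x-\theta|\le\varrho(d)$.

Here $\varrho$ is any given positive function with $\varrho(d)\to0$ and $\varrho(d)\,d^{-1/(\beta-\nu)}\to\infty$ as $d\to0$. Condition (A3) is a local variant of the classes of Sacks and Ylvisaker (1978).

In **Case I** the model $\mathcal M_d$ consists of the pairs $(P,\theta)$ satisfying (A1) and (A2), and we put $\beta=\nu+1$. In **Case II** it consists of those satisfying (A1)–(A3). Nothing is assumed about the law of $X$.

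A *procedure* is a possibly randomized stopping time $N$ together with an estimate $Z$ determined at that time. It is *honest* if

$$
P(N<\infty,\ |Z-\theta|>d)\le\alpha\qquad\text{for all }(P,\theta)\in\mathcal M_d. \tag{2}
$$

Sample sizes will be evaluated at *regular* laws. Let $A\ge2$, and let $\omega$ be nondecreasing with $\omega(0+)=0$. The class $\mathcal R(A,\omega)$ is defined by three conditions on $[0,1]$.

**(B1)** $\theta\in[1/A,1-1/A]$, (A1) holds with $B-1/A$ in place of $B$, and $X$ has a density $f\ge1/A$.

**(B2)** If $\nu=0$, then $(x-\theta)m(x)\ge(x-\theta)^2/A$. If $\nu=1$, then $m(y)-m(x)\ge(y-x)^2/A$ whenever $x$ lies between $\theta$ and $y$.

**(B3)** There is a polynomial $\pi$ of degree at most $\beta$, with $\pi^{(\nu)}(\theta)=0$ and all $|\pi^{(j)}(\theta)|\le A$, such that
$$
|m(x)-\pi(x)|\le\omega(|x-\theta|)\,|x-\theta|^\beta,\qquad |f(x)-f(\theta)|+|\sigma^2(x)-\sigma^2(\theta)|\le\omega(|x-\theta|).
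$$
The numbers $\kappa=\pi^{(\nu+1)}(\theta)$, $f(\theta)$ and $\sigma^2(\theta)$ lie in $[1/A,A]$.

A law is regular if it belongs to some $\mathcal R(A,\omega)$. It then belongs to $\mathcal M_d$ for all small $d$. Its local scales are

$$
h=\begin{cases}d&\text{in Case I},\\(\kappa d/L)^{1/(\beta-\nu)}&\text{in Case II},\end{cases}\qquad a=\kappa dh^\nu,\qquad n_d(P)=\frac{\sigma^2(\theta)}{f(\theta)\,h\,a^2}. \tag{3}
$$

Thus $n_d(P)$ is a multiple of $d^{-r}$, where $r=(2\beta+1)/(\beta-\nu)$. In Case II we have $a=Lh^\beta$.

To define $c(\alpha)$, put $m_0(u)=u^{\nu+1}/(\nu+1)!$. For $t\in\mathbb R$ let $\mathcal G_t$ be the set of those $g\in L^2(\mathbb R)$ for which, in some version,

- Case I: $m_0+g$ has shape $\nu$ at $t$;
- Case II: $|g(u)-p(u)|\le|u|^\beta$ on $\mathbb R$ for a polynomial $p$ of degree at most $\beta$ with $p^{(\nu)}(0)=-t$.

Let $W_s(g)$, $s\ge0$, $g\in L^2(\mathbb R)$, be a cylindrical Brownian motion relative to some filtration. Its covariance is $\min(s,s')\langle g,g'\rangle$. The likelihood ratio of the drift $g$ is
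$$\Lambda_s(g)=\exp\{W_s(g)-s\|g\|^2/2\}.$$
A *Gaussian rule of level $\alpha$* is a finite stopping time $\tau$ and a real variable $\zeta$, determined at time $\tau$, such that

$$
E[\Lambda_\tau(g);\,|\zeta-t|>1]\le\alpha\qquad\text{for all }t\in\mathbb R,\ g\in\mathcal G_t. \tag{4}
$$

Define $c(\alpha)=\inf E\tau$, where the infimum is over all such rules on all filtered spaces. Put $\Delta=\inf\{\|g\|:g\in\mathcal G_1\}$.

**Theorem 1.** *We have $0<\Delta<\infty$ and*

$$
\Big(\sqrt{1+2\log\tfrac1{2\alpha}}-1\Big)^2\le\Delta^2c(\alpha)\le2\log\tfrac1\alpha+\sqrt{8\log\tfrac1\alpha}. \tag{5}
$$

*In Case I, $\Delta^2=1/3$ for $\nu=0$ and $\Delta^2=9/320$ for $\nu=1$.*

We prove this now, because the proof also supplies an explicit rule. We first find a convex set $\mathcal C_+\supset\bigcup_{t\ge1}\mathcal G_t$ at distance $\Delta$ from zero.

In Case II the union itself is convex, and $g\in\mathcal G_t$ with $t\ge1$ implies $g/t\in\mathcal G_1$. Each $\mathcal G_t$ is nonempty: take $p(u)=-tu^\nu$ and $g=p\,1\{|p|>|u|^\beta\}$. If $\Delta$ were zero, the polynomials of a minimizing sequence would be bounded in $L^2[-1,1]$. A limit point would satisfy $|p(u)|\le|u|^\beta$ on $[-1,1]$ and $p^{(\nu)}(0)=-1$, which is impossible.

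In Case I with $\nu=0$, take $\mathcal C_+=\{g:m_0+g\le0\text{ on }(0,1)\}$. Its element of least norm is $-u1_{[0,1]}(u)\in\mathcal G_1$.

In Case I with $\nu=1$, let $\mathcal C_+$ consist of those $g$ for which $F=m_0+g$ is nonincreasing on $(-\infty,1]$. The function $g_+(u)=(1/8-u^2/2)1_{[-1/2,1]}(u)$ lies in $\mathcal G_1$. Its primitive $\Gamma$ is nonnegative and vanishes outside $(-1/2,1)$. Hence $\langle g-g_+,g_+\rangle=-\int\Gamma\,dF\ge0$ on $\mathcal C_+$. So $g_+$ has least norm, and $\|g_+\|^2=9/320$.

Define $\mathcal C_-$ symmetrically for $t\le-1$. In every case let $g_\pm$ be the element of least norm in the closure of $\mathcal C_\pm$, and put

$$
\tau_\pm=\inf\{s:\Lambda_s(g_\pm)\le\alpha\},\qquad\tau=\max(\tau_+,\tau_-),\qquad\zeta=0. \tag{6}
$$

For $g\in\mathcal C_\pm$ we have $\|g-g_\pm\|^2\le\|g\|^2-\Delta^2$, so $\Lambda_s(g)/\Lambda_s(g_\pm)$ is a supermartingale. Therefore $E\Lambda_\tau(g)\le E\Lambda_{\tau_\pm}(g)\le\alpha$, which gives (4). Each $\tau_\pm$ is a Brownian passage time with mean $2\Delta^{-2}\log(1/\alpha)$ and variance $8\Delta^{-4}\log(1/\alpha)$. Since $E\tau=E\tau_++\frac12E|\tau_+-\tau_-|$, the upper bound follows.

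For the lower bound we use the argument of Hoeffding (1960). There are $t>1$ and $g^\pm\in\mathcal G_{\pm t}$ with a common norm $\Delta_1$ arbitrarily close to $\Delta$. This follows by rescaling in Case I, and by taking convex combinations of elements of $\mathcal G_1$ and $\mathcal G_2$ in Case II. Every $\zeta$ is at distance more than $1$ from $t$ or from $-t$. Thus (4) gives $E\min_\pm\Lambda_\tau(g^\pm)\le2\alpha$. If $E\tau<\infty$, Jensen's inequality and Wald's identities yield
$$
\log\tfrac1{2\alpha}\le\tfrac12\Delta_1^2E\tau+\tfrac12E|W_\tau(g^+-g^-)|\le\tfrac12\Delta_1^2E\tau+\Delta_1\sqrt{E\tau}.
$$
Solving for $E\tau$ completes the proof. □

The main result transfers Gaussian rules to the regression problem.

**Theorem 2.** *In Case I or Case II, let $A\ge2$ and $\eta>0$. There are procedures $(N_d,Z_d)$, $d>0$, with the following properties.*

*(i) Each is honest, that is, (2) holds for every $d>0$.*

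*(ii) Suppose that (A1) holds, that the sign or monotonicity condition in (A2) is strict away from $\theta$, and that $X$ falls in every nondegenerate subinterval of $[0,1]$ with positive probability. Then $N_d<\infty$ almost surely.*

*(iii) The data are read once. Only counters, running sums and quantities computed from them are stored, and their number is bounded independently of $d$.*

*(iv) For every $\omega$,*
$$
\limsup_{d\to0}\ \sup_{P\in\mathcal R(A,\omega)}\frac{E_PN_d}{n_d(P)}\le c(\alpha)+\eta.
$$

The constant cannot be improved at any regular law.

**Theorem 3.** *In Case I or Case II, let $P$ be regular. Let $(N_d,Z_d)$ be any procedures, possibly depending on $P$, that satisfy (2) with $\alpha+o(1)$ in place of $\alpha$. Then*
$$\liminf_{d\to0}E_PN_d/n_d(P)\ge c(\alpha).$$

**Corollary.** *Let $N^*(P,d)$ be the infimum of $E_PN$ over all honest procedures. Then $N^*(P,d)\sim c(\alpha)n_d(P)$ at every regular law. Moreover, for each $\omega$ there is one family of honest procedures such that*
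$$
E_PN_d/N^*(P,d)\to1\qquad\text{for every }P\in\bigcup_{A\ge2}\mathcal R(A,A\omega).
$$

The choice $\omega(s)=1/\log(e/s)$, $0<s\le1$, covers all Hölder moduli at once. For this exactly efficient family the number of stored quantities may grow as $d\to0$.

**Remark 1.** Some known bounds are unavoidable for guarantees of the form (2). See Bahadur and Savage (1956) for moments and Low (1997) for smoothness. Conditions (B1)–(B3) play no part in the coverage statement. In Case II, optimality refers to procedures that are honest over the local class (A3).

**Remark 2.** We do not have a closed form for $c(\alpha)$ or for an optimal Gaussian rule. The proof of Theorem 2 converts any Gaussian rule of level $\alpha$ and finite mean into a procedure, with $E\tau$ in place of $c(\alpha)$. By (5), the explicit rule (6) loses at most a factor $1+O((\log(1/\alpha))^{-1/2})$ as $\alpha\to0$.

## 3. Numerical Bounds and an Application

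Consider the zero of a twice differentiable regression function, that is, Case II with $\nu=0$ and $\beta=2$. Let $\varphi(u)=(1-2u^2)_+$, a rescaled Epanechnikov kernel.

If $g\in\mathcal G_t$, square integrability forces the quadratic coefficient of its polynomial to lie in $[-1,1]$. Hence $g(u)$ differs from an affine function with intercept $-t$ by at most $2u^2$. It follows that

$$
\Big|\langle g,\varphi\rangle+t\!\int\!\varphi\Big|\le\int(1-\varphi)\varphi=\int\!\varphi-\|\varphi\|^2. \tag{7}
$$

For $t=1$ this gives $\|g\|\ge\|\varphi\|$. Also $-\varphi\in\mathcal G_1$, with $p(u)=u^2-1$. Therefore $\Delta^2=\|\varphi\|^2=8\sqrt2/15$.

Let $z_{\alpha/2}$ be the upper $\alpha/2$ point of the standard normal law. By (7), the rule
$$\tau=z_{\alpha/2}^2/\Delta^2,\qquad\zeta=-W_\tau(\varphi)\Big/\Big(\tau\!\int\!\varphi\Big)$$
has level $\alpha$. Indeed, under the drift $g\in\mathcal G_t$ we have $|\zeta-t|\le1$ whenever the standardized noise in $W_\tau(\varphi)$ is at most $\Delta\sqrt\tau$ in absolute value. This is a linear interval of the kind studied by Donoho (1994). Thus $c(\alpha)\le z_{\alpha/2}^2/\Delta^2$ in this case.

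Table 1 collects the bounds. They are computed from the formulas above, and no simulation is involved.

**Table 1.** Here $\sigma^2=\sigma^2(\theta)$ and $f=f(\theta)$.

| Problem | $n_d(P)$ | $\lim_{\alpha\to0}c(\alpha)/\log(1/\alpha)$ | Bounds for $c(0.05)$ |
|---|---|---|---|
| Zero, Case I | $\sigma^2/(f\kappa^2d^3)$ | $6$ | $5.6$ to $32.7$ |
| Minimum, Case I | $\sigma^2/(f\kappa^2d^5)$ | $640/9$ | $66$ to $388$ |
| Zero, Case II, $\beta=2$ | $\sigma^2L^{1/2}/(f(\kappa d)^{5/2})$ | $15\sqrt2/8$ | $2.47$ to $5.10$ |

The last line can be compared with Härdle and Nixdorf (1986, Remark 2). With bandwidths $n^{-\gamma}$, $1/5\le\gamma<1/3$, their sample size is asymptotic to a multiple of $(z_{\alpha/2}/d)^{2/(1-\gamma)}$. Ours has the best of these orders in $d$, and its constant grows at most like $z_{\alpha/2}^2$ instead of $z_{\alpha/2}^{5/2}$. The threshold $1/4$ on the slope is not needed, and the design density need not be differentiable. In return we assume a known interval containing $\theta$ and known constants $B$ and $L$. The efficiency statement is asymptotic, and the construction has not been tuned for moderate $d$.

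## 4. Proofs

Put $\ell=\lfloor\beta\rfloor$, $V=B^{2/q}$, $h_0=d^{1/(\beta-\nu)}$ and $n_0=d^{-r}=h_0^{-2\beta-1}$. The letter $C$ denotes constants depending only on $\alpha$, $A$ and the constants of the model. On $\mathcal R(A,\omega)$ we have $h\asymp h_0$, $a\asymp h_0^\beta$ and $n_d(P)\asymp n_0$.

We shall use a standard bound for least squares. Let $\hat p$ be the polynomial of degree at most $\ell$ fitted to $k$ observations in an interval $J\subset[0,1]$ of length $2b$. Rescale $J$ to $[-1,1]$ and form the averaged Gram matrix of the monomials. Call the fit *stable* if its least eigenvalue is at least half of that for the uniform distribution. For a stable fit and any polynomial $p$ of degree at most $\ell$, the normal equations give

$$
\max_{j\le\ell}\ b^j\sup_J|\hat p^{(j)}-p^{(j)}|\le C_0\Big(\sup_J|m-p|+\xi\Big),\qquad E(\xi^2\mid\text{design})\le\frac1k. \tag{8}
$$

Here $\xi\ge0$ does not depend on $p$, and $C_0$ depends only on $\ell$ and $V$. The fit requires a fixed number of running sums.

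The first lemma gives honest intervals at the right order of cost.

**Lemma 1.** *For $\varepsilon\in(0,1)$ and $R\ge1$ there is a procedure $S(\varepsilon,R)$ that reports an interval of half-width $Rd$, has error probability at most $\varepsilon$ on $\mathcal M_d$, and has properties (ii) and (iii) of Theorem 2. For small $d$, its expected sample size is at most $C_\varepsilon R^{-r}n_0$ uniformly on $\mathcal R(A,\omega)$. The constant $C_\varepsilon$ does not depend on $R$ or $\omega$.*

**Proof.** (a) We first describe a search with level $\varepsilon$ and target half-width $\delta$ that uses only (A1) and (A2). Start with $[0,1]$. While the current interval has length $s>2\delta$, divide it into nine equal cells and put $\varepsilon_s=2\delta\varepsilon/(9s)$. In trial $j=1,2,\dots$, collect
$$k_j=\lceil8Vj^4\varepsilon_s^{-1}s^{-2\nu-2}\rceil$$
fresh observations in each of the cells $2,4,6,8$. From the cell averages form
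$$
(D_-,D_+)=(-\bar Y_2,\ \bar Y_8)\quad\text{if }\nu=0,\qquad(D_-,D_+)=(\bar Y_2-\bar Y_4,\ \bar Y_8-\bar Y_6)\quad\text{if }\nu=1.
$$
If $D_->s^{\nu+1}/j$, delete the first cell. Otherwise, if $D_+>s^{\nu+1}/j$, delete the last cell. After a deletion, continue with the closure of what remains. If there is no deletion, go to the next trial.

If deleting an end cell would lose $\theta$, the corresponding $D_\pm$ has nonpositive mean. Its variance is at most $4V/k_j$. By Chebyshev's inequality, trial $j$ loses $\theta$ with probability at most $\varepsilon_s/(2j^2)$. The lengths $s$ decrease by the factor $8/9$, so the total error probability is at most $\sum_s\varepsilon_s\le\varepsilon$.

Wherever $\theta$ lies, either cells 2 and 4 are to its left or cells 6 and 8 are to its right. Under the conditions of (ii), therefore, $\mu=\max_\pm ED_\pm>0$. Once $s^{\nu+1}/j\le\mu/2$, each trial produces a deletion with probability at least $1/2$. So the search ends.

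Under (B1) and (B2) we have $\mu\ge(s/9)^{\nu+1}/A$, and trial $j$ has expected length at most $Ck_j/s$. The expected cost at length $s$ is thus at most $C\varepsilon_s^{-1}s^{-2\nu-3}$. Summing over $s$ gives $C\varepsilon^{-1}\delta^{-2\nu-3}$. With $\delta=Rd$ this proves the lemma in Case I.

(b) In Case II put $\delta=Rd$ and $C_1=C_0(2^\beta L+1)$, and define $b$ by $b^{\beta-\nu}=\delta/(4AC_1)$. Run two procedures on the same data and accept the first answer. One is the search (a) with level $\varepsilon/2$ and half-width $\delta$; it ensures (ii).

The other is used only if $2b\le\min(1,\varrho(d))$, which holds for small $d$. It consists of independent trials. In trial $j$, run (a) with level $\varepsilon/(8j^2)$ and half-width $b$, and enlarge the result to an interval $J\subset[0,1]$ of length $2b$. Fit $\hat p$ to $\lceil8j^2\varepsilon^{-1}b^{-2\beta}\rceil$ fresh observations in $J$. Stop if the fit is stable and the set
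$$\{x\in J:|\hat p^{(\nu)}(x)|\le C_1b^{\beta-\nu}\}$$
is contained in an interval of length $2\delta$. Report that interval.

Except with probability $\varepsilon/(4j^2)$, a completed trial has $\theta\in J$ and $\xi\le b^\beta$. For a stable fit, (8) and (A3) then show that the displayed set contains $\theta$. Hence this procedure errs with probability at most $\varepsilon/2$.

Now let $P\in\mathcal R(A,\omega)$ and let $d$ be small. If $\theta\in J$, the density is nearly constant on $J$, so the fit is stable with probability tending to one. If also $\xi\le b^\beta$, then (8) with $p=\pi$ shows that every $x$ in the displayed set satisfies
$$\kappa|x-\theta|/2\le|\pi^{(\nu)}(x)|\le2C_1b^{\beta-\nu}.$$
Thus $|x-\theta|\le\delta$, and the trial ends the procedure. Each trial therefore succeeds with probability at least $1/2$. Trial $j$ has expected length at most $Cj^2\varepsilon^{-1}b^{-2\beta-1}$, and the assertion follows. □

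We next set up the local data. A *pilot* is a pair $(z,\hat\pi)$, where $z\in[1/(2A),1-1/(2A)]$ and $\hat\pi$ is a polynomial of degree at most $\ell$ with
$$
\hat\pi^{(\nu)}(z)=0,\qquad\hat\kappa:=\hat\pi^{(\nu+1)}(z)\ge1/(2A),\qquad\max_j|\hat\pi^{(j)}(z)|\le2A.
$$
Define $\hat h$ and $\hat a$ by (3) with $\hat\kappa$ in place of $\kappa$.

Let $M$ be large, with $K=2M^{\beta+1}$ an integer. Divide $[-M,M)$ into half-open cells $Q_1,\dots,Q_K$ of length $w=M^{-\beta}$. Put
$$
I_i=z+\hat hQ_i,\qquad v_i=E(Y-\hat\pi(X)\mid X\in I_i)/\hat a.
$$
For small $d$ all $I_i$ lie in $[0,1]$. For $\rho\in(0,1)$ define the taper
$$\chi(u)=(1-\rho)\min\{1,(2-2|u|/M)_+\}.$$
Let $\chi_i$ be its value at the midpoint of $Q_i$, and put $\bar g=\sum_i\chi_iv_i1_{Q_i}$.

The next lemma is the key to honesty. It does not require $\hat\pi$ to be a consistent estimate.

**Lemma 2.** *Let $R\ge1$ and $\iota>0$. There is $\rho\in(0,1)$ such that the following holds for all sufficiently large $M$ and then all sufficiently small $d$, uniformly over pilots and $(P,\theta)\in\mathcal M_d$. Suppose that all $I_i$ have positive probability, that $t=(\theta-z)/d$ satisfies $|t|\le3R$, and that $\max_i|v_i|\le2M^{3\beta/4}$. Then there are $t^*$ and $g\in\mathcal G_{t^*}$ with $|t^*-t|\le\iota$ and $\|g-\bar g\|\le\iota$.*

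**Proof.** Put $v=\sum_iv_i1_{Q_i}$. In each case we construct $v^*$ with $|v^*-v|\le C/M$ on $[-M,M)$. Since $|\chi-\chi_i|\le w/M$ on $Q_i$, this gives

$$
\|\chi v^*-\bar g\|\le CM^{-1/2}. \tag{9}
$$

*Case I.* Here $\hat\pi(z+du)=\hat\pi(z)+\hat am_0(u)$, with $\hat\pi(z)=0$ if $\nu=0$. Let $F$ take the value
$$F_i=\{E(m(X)\mid X\in I_i)-\hat\pi(z)\}/\hat a$$
on $Q_i$, and put $v^*=F-m_0$. The oscillation of $m_0$ on a cell is at most $M^\nu w=1/M$, so $|v^*-v|\le1/M$.

Let $Q_i$ be the cell containing $t$. If $\nu=0$, then $F$ is nonpositive to the left of $Q_i$ and nonnegative to its right. If $\nu=1$, then $F$ is nonincreasing to the left, nondecreasing to the right, and $F_i\le\max(F_{i-1},F_{i+1})$. In both cases a version of $F$ has shape $\nu$ at an endpoint $t^*$ of $Q_i$, and $|t^*-t|\le w$.

Put $g=\chi v^*-\rho m_01\{|u|\le|t^*|\}$. For $M/2>|t^*|$,
$$m_0+g=\chi F+(1-\chi)m_01\{|u|>|t^*|\}.$$
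If $\nu=0$, this has shape $0$ at $t^*$. If $\nu=1$, it has shape $1$ at $t^*$ on $[-M/2,M/2]$, where $\chi$ is constant. On $[M/2,M]$ its derivative, as a measure, is
$$\chi\,dF+\{(1-\chi)u+\chi'v^*\}\,du.$$
The expression in braces is at least $\rho M/2-6M^{1/2}$, which is positive for large $M$. At $M$ the function joins $m_0$ continuously. The left side is symmetric. Thus $g\in\mathcal G_{t^*}$. Finally, $\|g-\chi v^*\|$ is at most $\rho$ times a constant depending on $R$. Choose $\rho$ small and use (9).

*Case II.* Let $p_P$ be the polynomial in (A3). Put
$$p(u)=(p_P-\hat\pi)(z+\hat hu)/\hat a=\sum_{j\le\ell}p_ju^j,\qquad u_0=td/\hat h.$$
As $d\to0$ we have $u_0\to0$, and the window eventually lies within $\varrho(d)$ of $\theta$. Since $\hat a=L\hat h^\beta$,
$$|(m-\hat\pi)(z+\hat hu)/\hat a-p(u)|\le|u-u_0|^\beta,\qquad|u|\le M.$$
Average this over the conditional law of $X$ in $I_i$. The average of $p$ equals $p(y_i)$ for some $y_i$ in the closure of $Q_i$. Once $|u_0|\le w$, we obtain

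$$
|v_i-p(y_i)|\le(|u|+2w)^\beta\le|u|^\beta+C/M,\qquad u\in Q_i. \tag{10}
$$

Choose $\ell+1$ of the points $y_i$ in $[0,M^{3/4}]$ with mutual distances at least $M^{3/4}/(2\ell+2)$. At these points $|p|\le CM^{3\beta/4}$. Lagrange interpolation gives

$$
|p_j|\le CM^{3(\beta-j)/4}. \tag{11}
$$

Hence $|p'|\le CM^{\beta-1}$ on $[-M,M]$, and (10) yields
$$|v(u)-p(u)|\le|u|^\beta+C/M.$$
Let $v^*(u)$ be the point of $[p(u)-|u|^\beta,\ p(u)+|u|^\beta]$ nearest to $v(u)$.

By (11), the terms of $p$ with $j<\beta$ are $o(1)|u|^\beta$ as $M\to\infty$, uniformly for $|u|\ge M/2$. If $\beta$ is an integer, letting $u\uparrow M$ in the last display shows that $|p_\beta|\le1+o(1)$. So for large $M$,
$$(1-\rho)|p(u)|\le|u|^\beta\qquad\text{for }|u|\ge M/2.$$
Put $g=\chi v^*$. Since $1-\rho-\chi$ vanishes on $[-M/2,M/2]$, we have on all of $\mathbb R$
$$|g-(1-\rho)p|\le\chi|u|^\beta+(1-\rho-\chi)|p|\le|u|^\beta.$$
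Thus $g\in\mathcal G_{t^*}$ with $t^*=-(1-\rho)p^{(\nu)}(0)$. Moreover,
$$p^{(\nu)}(u_0)=-\hat\pi^{(\nu)}(\theta)/(\hat\kappa d)=-t+o(1)\qquad(d\to0).$$
Together with (11), this gives $t^*=(1-\rho)t+o(1)$. Choose $\rho<\iota/(6R)$ and use (9). □

We now convert the residuals $Y-\hat\pi(X)$ into nearly normal variables. On $[0,1]$ their conditional $q$th moments are bounded uniformly over the model and all pilots. Let $V_1$ be a known bound for their conditional second moments, and let $s_i^2$ be their variance given $X\in I_i$.

A *check sample* consists of $k_0=\lceil M^{-5\beta/4}\hat a^{-2}\rceil$ fresh observations in each $I_i$. Let $\hat s_i^2$ be the empirical variance of its residuals in $I_i$, truncated at $V_1$.

Fix a time step $\gamma>0$. A *block* is obtained by sampling until each $I_i$ has received
$$k_i=\lceil\gamma w\max(\hat s_i^2,1/A)/\hat a^2\rceil$$
fresh observations. Let $\bar e_{ij}$ be the mean of the first $k_i$ residuals in $I_i$ in block $j$. Put

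$$
U_{ij}=\chi_i\bar e_{ij}/\hat a+\epsilon_{ij},\qquad\epsilon_{ij}\sim N\Big(0,\ \frac1{\gamma w}-\frac{\chi_i^2\hat s_i^2}{k_i\hat a^2}\Big), \tag{12}
$$

where the $\epsilon_{ij}$ are generated independently. Their variances are at least $\rho/(\gamma w)$.

**Lemma 3.** *Fix $M,\rho,\gamma$ and the number of blocks. The following holds as $d\to0$, uniformly over pilots and laws satisfying (A1) that charge every $I_i$. With probability $1-o(1)$, the check sample gives $\max_i|\hat s_i^2-s_i^2|=o(1)$. Conditionally on such a check sample, the array $(U_{ij})$ is within $o(1)$ in total variation of an array of independent $N(\chi_iv_i,1/(\gamma w))$ variables.*

**Proof.** The squared residuals are uniformly integrable and $k_0\to\infty$. This gives the first assertion.

Given the check sample, the entries are independent, so it suffices to treat one. Take any sequence of laws, pilots and such check samples with $d\to0$. Pass to a subsequence on which $s_i^2$ and $k_i\hat a^2$ converge; the latter limit is positive and finite. Then $\chi_i(\bar e_{ij}/\hat a-v_i)$ converges in law to a centred normal variable with variance $\lim\chi_i^2s_i^2/(k_i\hat a^2)$. This follows from Lyapunov's theorem, or from Chebyshev's inequality if $s_i^2\to0$.

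After convolution with the nondegenerate normal law of $\epsilon_{ij}$, the densities converge pointwise to that of $N(0,1/(\gamma w))$. Scheffé's theorem gives convergence in total variation. The shift by $\chi_iv_i$ does not change this distance. □

**Proof of Theorem 2.** It suffices to prove (iv) with $C\eta$ in place of $\eta$, for $\eta<1$.

*Choice of constants.* Take a Gaussian rule of level $\alpha$ with $E\tau\le c(\alpha)+\eta$. With small probability, use instead the rule (6) at level $\alpha/2$. This gives a rule of level $\alpha-4\varepsilon_0$, for some $0<\varepsilon_0\le\alpha/8$, with mean at most $c(\alpha)+2\eta$. Round its stopping time up to a positive multiple of $\gamma=\eta$. By the supermartingale property the level is preserved, and now $E\tau\le c(\alpha)+3\eta$.

Choose successively a multiple $T$ of $\gamma$ and numbers $\varepsilon_1\le\varepsilon_0$, $R\ge1$ and $\iota\le\eta$ such that

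$$
C_{\varepsilon_0}P(\tau>T)\le\eta,\qquad\varepsilon_1(T+C_{\varepsilon_0})\le\eta,\qquad C_{\varepsilon_1}R^{-r}\le\eta,\qquad\iota\sqrt T\le\varepsilon_0. \tag{13}
$$

Take $\rho$ from Lemma 2. Then take $M$ large, and then a further constant $H$ large, as required below. None of these choices depends on $d$, $P$ or $\omega$.

*A finite rule.* The variables
$$U^0_{ij}=\{W_{j\gamma}(1_{Q_i})-W_{(j-1)\gamma}(1_{Q_i})\}/(\gamma w),\qquad i\le K,\quad j\le T/\gamma,$$
are independent $N(0,1/(\gamma w))$. The increments of $W$ after time $j\gamma$ are independent of the past. Hence the conditional probability of $\{\tau=j\gamma,\ \zeta\in\cdot\}$ given $U^0$ depends only on the first $j$ columns.

These conditional probabilities define a randomized rule $\mathcal D$. It reads the columns in order, and either stops with a value $\zeta$ or reaches the end without an answer. With input $U^0$, it reproduces the joint law of $(U^0,\tau,\zeta)$ on $\{\tau\le T\}$.

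Suppose instead that the input has means $\chi_iv_i$. Its likelihood ratio is $\Lambda_T(\bar g)$, which is a function of $U^0$. The measures with densities $\Lambda_T(\bar g)$ and $\Lambda_T(g)$ are within $\sqrt T\|\bar g-g\|$ in total variation. So for $g\in\mathcal G_{t^*}$, the probability that $\mathcal D$ answers with $|\zeta-t^*|>1$ is

$$
E[\Lambda_T(\bar g);\,\tau\le T,\,|\zeta-t^*|>1]\le\alpha-4\varepsilon_0+\sqrt T\,\|\bar g-g\|. \tag{14}
$$

*The procedure.* For small $d$, carry out the following stages, each on fresh data.

1. Run $S(\varepsilon_1,R)$, and let $z_0$ be the centre of its interval.
2. Among the next $\lceil n_0H^{-1/2}\rceil$ observations, fit $\hat\pi$ by least squares to those in $J=[z_0-Hh_0,z_0+Hh_0]$. Go to Stage 5 unless $J\subset[0,1]$, the fit is stable, $\hat\pi^{(\nu)}$ has exactly one zero $z$ in $[z_0-2Rd,z_0+2Rd]$, and $(z,\hat\pi)$ is a pilot.
3. Take the check sample. Go to Stage 5 if the mean residual in some $I_i$ exceeds $\hat aM^{3\beta/4}$ in absolute value.
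4. Take blocks one at a time and pass the columns (12) to $\mathcal D$. If it answers, stop with $Z=z+d\zeta$. If it has not answered after $T/\gamma$ blocks, go to Stage 5.
5. Run $S(\varepsilon_0,1)$ and stop with its centre.

Properties (ii) and (iii) follow from Lemma 1 and the fixed size of the array.

*Error probability.* Let $(P,\theta)\in\mathcal M_d$. Stages 1 and 5 together err with probability at most $2\varepsilon_0$. Condition on a correct first stage and on a pilot accepted in Stage 2. Then $t=(\theta-z)/d$ satisfies $|t|\le3R$. If some $I_i$ has probability zero, no interval is ever reported.

If some $|v_i|>2M^{3\beta/4}$, Chebyshev's inequality shows that Stage 3 is passed with probability at most
$$V_1/(k_0\hat a^2M^{3\beta/2})\le V_1M^{-\beta/4}\le\varepsilon_0.$$
Otherwise Lemma 2 applies. By Lemma 3, (13) and (14), Stage 4 then answers with $|\zeta-t|>1+\iota$ with probability at most $\alpha-3\varepsilon_0+o(1)$. Consequently

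$$
P(N<\infty,\ |Z-\theta|>(1+\iota)d)\le\alpha \tag{15}
$$

throughout $\mathcal M_d$, for all $d$ below a threshold that depends only on known quantities.

*Expected sample size.* Let $P\in\mathcal R(A,\omega)$. All estimates below are uniform on this class.

The waiting time for $k$ observations in $I_i$ has mean $k/P(X\in I_i)$ and standard deviation at most $\sqrt k/P(X\in I_i)$. Since $K$ is fixed and the quotas tend to infinity, the expected time to fill all cells is $1+o(1)$ times the largest of these means. Thus Stage 3 has expected length at most $CM^{-\beta/4}n_0$, and each block has conditional expected length at most $C\gamma n_0$. By (13), for large $M$ and $H$ the first three stages cost at most $C\eta n_0$ in expectation.

Suppose that Stage 1 is correct. With probability tending to one, the fit in Stage 2 is stable and uses at least $H^{1/2}h_0^{-2\beta}/A$ observations. In (8) we then have $\xi\le H^{-1/5}h_0^\beta$, except with probability at most $AH^{-1/10}\le\varepsilon_1$. Also $\sup_J|m-\pi|=o(h_0^\beta)$. Hence, for small $d$,
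$$\sup_J|\hat\pi^{(j)}-\pi^{(j)}|\le CH^{-1/5}h_0^{\beta-j},\qquad j\le\ell.$$
Recall that $h_0^{\beta-\nu}=d$ and that $\pi^{(\nu+1)}=\kappa+o(1)$ on $J$. For large $H$ it follows that Stage 2 accepts, that all $I_i$ lie in $J$, and that
$$|z-\theta|/d+|\hat\kappa-\kappa|+\max_i|v_i|\le CH^{-1/5},\qquad s_i^2=\sigma^2(\theta)+o(1).$$
By the central limit theorem, Stage 3 then rejects with probability at most $2K\exp(-M^{\beta/4}/C)+o(1)$. This is at most $\varepsilon_1$ for large $M$ and small $d$.

Let $\Omega$ be the event that all these favourable outcomes occur and that the check sample is as in Lemma 3. It is determined by Stages 1–3, and $P(\Omega^c)\le4\varepsilon_1$ for small $d$. On $\Omega$, for large $H$ and small $d$, each block has conditional expected length
$$(1+o(1))\frac{\gamma\sigma^2(\theta)}{f(\theta)\hat h\hat a^2}\le(1+\eta)\gamma n_d(P).$$
Also on $\Omega$, the conditional law of the full array $U$ is within
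$$\sqrt T\|\bar g\|+o(1)\le C\sqrt{TM}\,H^{-1/5}+o(1)\le\varepsilon_1$$
of the law of $U^0$ in total variation. So the expected number of blocks is at most $(E\tau+\varepsilon_1T)/\gamma$, and the probability of no answer is at most $P(\tau>T)+\varepsilon_1$.

Whether a block or Stage 5 is started depends only on earlier data and randomization. Adding the contributions and using (13), we obtain
$$
\begin{aligned}
E_PN\le{}&C\eta n_0+(1+\eta)(E\tau+\varepsilon_1T)\,n_d(P)+C\varepsilon_1Tn_0+\{P(\tau>T)+5\varepsilon_1\}C_{\varepsilon_0}n_0\\
\le{}&(c(\alpha)+C\eta)\,n_d(P).
\end{aligned}
$$

Finally, apply the construction with $d/(1+\iota)$ in place of $d$, keeping the radius $\varrho(d)$ in (A3). Then (15) becomes (2), and the bound on the cost is multiplied by $(1+\iota)^r\le1+C\eta$. For $d$ above the threshold, use $S(\alpha,1)$. □

For the lower bound, the drifts in $\mathcal G_t$ must be realized by regression functions in the model.

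**Lemma 4.** *Let $P$ be regular and $g\in\mathcal G_t$. Arbitrarily close to $(g,t)$ in $L^2\times\mathbb R$ there is a pair $(g^\circ,t^\circ)$, with $g^\circ$ bounded and compactly supported, that has the following property. For small $d$ there are*
$$m_d(x)=m(x)+a\,g_d((x-\theta)/h),\qquad\theta_d=\theta+t^\circ d+o(d),$$
*that satisfy (A2), and in Case II also (A3). The functions $g_d$ have a common compact support and converge uniformly to $g^\circ$.*

**Proof.** In Case I we take $t^\circ=t$ and $g^\circ\in\mathcal G_t$. If $\nu=0$, truncate $g$ at $\pm k$ and set it to zero outside $[-k,k]$, with $k>|t|$ large. This preserves the required signs of $m_0+g$.

If $\nu=1$, the function $F=m_0+g$ is locally bounded. There are arbitrarily remote points $u_-<0<u_+$ with $|g(u_\pm)|\le1$. Beyond $u_\pm$, replace $F$ by $\max(F(u_\pm),m_0)$. This preserves the shape. Beyond $u_\pm$, the new $g$ is bounded by one and is supported on an interval of length at most $1/|u_\pm|$.

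In Case II, square integrability of $g$ implies $\limsup_{|u|\to\infty}|p(u)|/|u|^\beta\le1$. Multiply $g$ and $p$ by $1-3\rho$, with $\rho>0$ small. Then set $g$ equal to $p$ near zero, and equal to zero far from the origin. The result satisfies $|g-p|\le(1-2\rho)|u|^\beta$. Convolve both $g$ and $p$ with a sufficiently narrow smooth probability density of compact support. We obtain a smooth compactly supported $g^\circ$ and a polynomial $p^\circ$ of degree at most $\beta$ such that

$$
g^\circ=p^\circ\text{ near }0,\qquad|g^\circ-p^\circ|\le(1-\rho)|u|^\beta. \tag{16}
$$

Put $t^\circ=-(p^\circ)^{(\nu)}(0)$. All these changes can be made arbitrarily small in $L^2\times\mathbb R$.

In both cases, now take $k>|t^\circ|$ with $\operatorname{supp}g^\circ\subset(-k,k)$. On $J=[\theta-kh,\theta+kh]$ put
$$m_d(x)=\pi(x)+ag^\circ((x-\theta)/h).$$
Outside $J$ put $m_d=m$ if $\nu=0$. If $\nu=1$, put $m_d=\max(m,\pi(\theta\pm kh))$ on the respective sides.

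We have $m-\pi=o(a)$ uniformly for $|x-\theta|\le2kh$. If $\nu=1$, then $\pi(\theta\pm2kh)-\pi(\theta\pm kh)\asymp h^2$, while $a=O(h^2)$. Monotonicity of $m$ therefore gives $m_d=m$ for $|x-\theta|\ge2kh$. Monotonicity of $\pi$ on each side near $\theta$ then gives $|m_d-\pi|\le|m-\pi|$ outside $J$. For $\nu=0$ both facts are trivial. This proves the assertions about $g_d$.

In Case I, $m_d(\theta+du)=\pi(\theta)+a(m_0+g^\circ)(u)$ for $|u|\le k$. So $m_d$ has shape $\nu$ on $J$ at $\theta_d=\theta+t^\circ d$. In Case II we have $ah^{-\nu-1}\to0$, and hence
$$m_d^{(\nu+1)}=\kappa+o(1)\text{ on }J,\qquad m_d^{(\nu)}(\theta)=-\kappa dt^\circ.$$
Thus $m_d^{(\nu)}$ increases on $J$ through a zero $\theta_d=\theta+t^\circ d+o(d)$. In both cases the definition outside $J$ extends the shape to $[0,1]$.

It remains to verify (A3) in Case II. Put $p_d(x)=\pi(x)+ap^\circ((x-\theta)/h)$. By (16), $m_d=p_d$ for $|x-\theta|\le bh$, with some fixed $b>0$. In particular $p_d^{(\nu)}(\theta_d)=0$. For $|x-\theta|>bh$,
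$$|m_d(x)-p_d(x)|\le\{\omega(|x-\theta|)+(1-\rho)L\}\,|x-\theta|^\beta,$$
and $|x-\theta|/|x-\theta_d|\to1$ uniformly. Since $\varrho(d)\to0$, (A3) holds for small $d$. □

**Proof of Theorem 3.** Write $n_d=n_d(P)$, $e=Y-m(X)$ and $e_d=e\,1\{|e|\le a^{-1/2}\}$. For $X$ near $\theta$ put
$$\psi_d(X,Y)=\frac{e_d-E(e_d\mid X)}{E(ee_d\mid X)}.$$
Then $E(\psi_d\mid X)=0$ and $E(Y\psi_d\mid X)=1$. By (B1) and (B3), uniformly for $|X-\theta|=O(h)$,
$$|\psi_d|\le Ca^{-1/2},\qquad E(\psi_d^2\mid X)\to\sigma^{-2}(\theta).$$
For bounded compactly supported $\phi$, define
$$W^d_s(\phi)=\sum_{i\le sn_d}a\,\phi((X_i-\theta)/h)\,\psi_d(X_i,Y_i).$$
The summands are centred and uniformly $O(a^{1/2})$. By (3) and the central limit theorem, the finite-dimensional laws of $W^d$ under $P$ converge to those of $W$.

With $g_d$ from Lemma 4, define a law $P_d$ by
$$dP_d/dP=1+a\,g_d((X-\theta)/h)\,\psi_d(X,Y).$$
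This density tends to one uniformly. It preserves the law of $X$ and changes the regression function to $m_d$. The slack in (B1) ensures (A1). Hence $(P_d,\theta_d)\in\mathcal M_d$ for small $d$. A second-order expansion shows that the log likelihood ratio of the first $\lfloor sn_d\rfloor$ observations is

$$
W^d_s(g^\circ)-s\|g^\circ\|^2/2+o_P(1). \tag{17}
$$

Suppose that $E_PN_d/n_d\to c_1<\infty$ along a sequence $d\to0$. Fix $\gamma>0$ and put
$$\tau_d=\gamma\lceil N_d/(\gamma n_d)\rceil,\qquad\zeta_d=(Z_d-\theta)/d.$$
Regard $\zeta_d$ as an element of $[-\infty,\infty]$. Choose a countable set of bounded compactly supported functions $\phi$ that is dense in $L^2$. By tightness, along a subsequence $(\tau_d,\zeta_d)$ and all the variables $W^d_{j\gamma}(\phi)$ converge jointly in law to $(\tau,\zeta)$ and $W_{j\gamma}(\phi)$. Fatou's lemma gives $E\tau\le c_1+\gamma$. The limit $W_{j\gamma}$ extends to $L^2$ by isometry. By approximation, the joint convergence extends to every bounded compactly supported function.

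For each $j$, the increments of $W^d$ after time $j\gamma$ are independent of the collection consisting of its past, the indicator of $\{\tau_d\le j\gamma\}$, and the value of $(\tau_d,\zeta_d)$ on that event. Since $\tau_d$ lies on a fixed lattice, this independence passes to the limit. Fill in $W$ between lattice times with independent Brownian bridges. It is then a cylindrical Brownian motion relative to a filtration in which $\tau$ is a stopping time and $\zeta$ is determined at time $\tau$.

Let $T$ be a multiple of $\gamma$. By hypothesis,
$$P_d(\tau_d\le T,\ |Z_d-\theta_d|>d)\le\alpha+o(1).$$
Write the left side as an expectation under $P$. Using (17) and the portmanteau theorem for nonnegative lower semicontinuous functions, we get
$$E[\Lambda_T(g^\circ);\,\tau\le T,\,|\zeta-t^\circ|>1]\le\alpha.$$
Let $(g^\circ,t^\circ)\to(g,t)$ and apply Fatou's lemma. Then replace $\Lambda_T$ by $\Lambda_\tau$, by optional stopping, and let $T\to\infty$. This gives (4) for all $t$ and $g\in\mathcal G_t$. Replacing infinite values of $\zeta$ by zero can only reduce the error events. So $(\tau,\zeta)$ is a Gaussian rule of level $\alpha$, and $c(\alpha)\le c_1+\gamma$. Let $\gamma\to0$. □

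**Proof of the Corollary.** Theorem 2, with $\eta$ arbitrary, gives $\limsup N^*(P,d)/n_d(P)\le c(\alpha)$. Theorem 3, applied to nearly optimal procedures, gives the reverse inequality for the lower limit.

For the second assertion, take the families of Theorem 2 with $A=k$ and $\eta=1/k$, $k\ge2$. Choose $d_k\downarrow0$ so that for $d\le d_k$ the $k$th family satisfies
$$E_PN_d/n_d(P)\le c(\alpha)+2/k\qquad\text{on }\mathcal R(k,k\omega).$$
Use the $k$th family for $d_{k+1}<d\le d_k$, and any honest procedure for $d>d_2$. The classes $\mathcal R(k,k\omega)$ increase with $k$, and $c(\alpha)>0$ by Theorem 1. The assertion follows. □
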